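# A Short Proof of the Secure Storage Capacity of the Noise-Free DNA Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the theorem of Vippathalla and Kashyap on the secure storage capacity of the noise-free DNA wiretap channel. We prove it in its original generality: $M$ binary molecules of length $L$ with $L/\log M\to\beta>1$, arbitrary sampling distributions for both readers, a shared key of any rate, and strong secrecy. Achievability follows from two rank conditions on one random binary matrix. The converse rests on the observation that, once the distinct strings in a pool are known, their multiplicities can be described in $2M$ bits.

## I. Introduction

A DNA archive is an unordered pool of short molecules, and it is read by sampling. Some molecules are sequenced many times, and others not at all. Shomorony and Heckel [2] modeled this process as a *shuffling-sampling channel* and found its capacity when the reads are noise-free.

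Suppose that Alice stores data for Bob, and that an eavesdropper, Eve, also samples the pool. If the data-bearing molecules are hidden in background DNA and only Bob knows the primers that amplify them [3], then Eve misses more of them than Bob does. Vippathalla and Kashyap [1] treated this situation as a wiretap channel [4] and determined its secure storage capacity, with and without a shared key. Their formula depends on the two sampling distributions only through the probabilities $p_0$ and $q_0$ that Bob and Eve, respectively, miss a given molecule.

### A. Our strategy: Counting the strings that Eve misses

We couple the two channels so that, on average, Bob samples $M[q_0-p_0]^+$ molecules that Eve misses. Starting from Eve's observation, we then describe the molecules sampled by Bob in two steps. First we name the strings that he has and she lacks. They form an unordered set, so they cost about $L-\log M$ bits each. Then we write down all the multiplicities, which costs at most $2M$ bits. This is negligible compared with $ML$, so repeated molecules need no further analysis.

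### B. Main contribution

We give a self-contained proof of Theorems 2 and 3 of [1], restated below as Theorems 1 and 2. The results are due to [1], and our contribution is the proof.

The converse in [1] decomposes the channel into one component for each of the $2^L$ strings, and then solves two constrained optimization problems [1, Appendices B and C]. We replace this with one lemma whose proof is the description just given. The achievability proof in [1] uses information stability and channel resolvability [1, Appendix E]. We replace this with a rank calculation. No result of [1] or [2] is used.

### C. Related work

We know of no proof of the full theorem other than that of Vippathalla and Kashyap. The argument closest to our converse is in [1, Appendix D], which extends the counting of [2] to the case where Eve reads each molecule at most once. Its authors report that they could not extend it to general sampling distributions [1, Section V]. Lemma 2 below gives such an extension. The idea of revealing to Bob the multiset of sampled molecules comes from [2]. The ideas of coupling the channels and of keeping only the distinct strings seen by Eve come from [1].

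Our code is assembled from known parts. Indexing is used as in [1], [2]. Linear coset coding is due to Wyner and Ozarow [4], [5], and Subramanian and McLaughlin [6] used nested linear codes when both receivers suffer erasures. Suresh *et al.* [7] bounded the leakage by the probability of a rank deficiency. Combining a one-time pad with a wiretap code goes back at least to Yamamoto [8]; see also [9]. Random linear codes for DNA storage without secrecy appear in [10].

### D. Notation

Logarithms are binary, $[M]=\{1,\dots,M\}$, and $[x]^+=\max\{x,0\}$. Bit strings are row vectors over $\mathbb F_2$. Besides the chain rule for entropy, we use three standard inequalities.

- *Fano* [11]: if $W$ takes $2^n$ values and can be estimated from $Y$ with error probability $P_e$, then $H(W\mid Y)\le 1+nP_e$.
- *Gibbs* [11]: $H(D)\le\mathbb E[-\log\mu(D)]$ for every probability mass function $\mu$ on the range of $D$.
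- *Hoeffding* [12]: a binomial random variable with $M$ trials exceeds its mean by more than $\epsilon M$ with probability at most $e^{-2\epsilon^2M}$. The same bound holds for the lower tail.

### E. Organization

Sections II and III state the model and the theorems, first without a key and then with one. Section IV contains the whole proof, and Section V comments on it.

## II. The DNA Storage Wiretap Channel

A pool is a multiset $X$ of $M$ strings from $\{0,1\}^L$, which we list in lexicographic order as $X_1,\dots,X_M$. Repetitions are allowed. We assume that $L/\log M\to\beta\in(1,\infty)$ as $M\to\infty$, and we write

$$l=L-\lceil\log M\rceil,\qquad \alpha=1-\frac1\beta .$$

Thus $l/L\to\alpha$. We always take $M$ large enough that $l\ge1$.

Fix distributions $P=(p_0,p_1,\dots)$ and $Q=(q_0,q_1,\dots)$ on the nonnegative integers. Bob receives the multiset $Y$ formed from $N_i$ copies of each $X_i$, and Eve receives the multiset $Z$ formed from $N_i'$ copies of each $X_i$. The $N_i$ have law $P$ and the $N_i'$ have law $Q$. These $2M$ variables are independent of one another and of all of Alice's variables. The sets of sampled positions are

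$$A=\{i\in[M]:N_i>0\},\qquad B=\{i\in[M]:N_i'>0\}.$$

The message $W$ is uniform on $\{0,1\}^n$, where $n=\lfloor MLR\rfloor$. Alice maps $W$ to a pool, possibly using private randomness. Bob estimates $W$ from $Y$, with error probability $P_e$. The rate $R\ge 0$ is *achievable* if some sequence of such codes satisfies

$$P_e\to0\quad\text{and}\quad I(W;Z)\to0\qquad\text{as }M\to\infty. \tag{1}$$

The *secure storage capacity* $C_s$ is the supremum of the achievable rates.

**Theorem 1** ([1, Theorem 2]). *In this model, if $q_0\ge p_0$, then $C_s=\alpha(q_0-p_0)$.*

The proof is given in Section IV.

## III. The DNA Storage Wiretap Channel with a Shared Key

Now let Alice and Bob share a key $K$ that is independent of $W$ and uniform on $\{0,1\}^k$, where $k=\lfloor MLR_K\rfloor$. Both the encoder and the decoder may use $K$. Let $C_s(R_K)$ be the supremum of the rates for which (1) can be met.

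**Theorem 2** ([1, Theorem 3]). *For every $\beta>1$, all sampling distributions $P$ and $Q$, and every $R_K\ge0$,*

$$C_s(R_K)=\min\bigl\{\alpha[q_0-p_0]^++R_K,\ \alpha(1-p_0)\bigr\}. \tag{2}$$

## IV. Proofs of Theorem 1 and Theorem 2

Theorem 1 is the case $R_K=0$ of Theorem 2, so we prove (2).

### A. Achievability part

Rate $0$ is trivially achievable, so let $R$ be positive and smaller than the right-hand side of (2). Choose $\epsilon>0$ such that $R<\alpha(1-p_0-2\epsilon)$ and, if $R>R_K$, also $R-R_K<\alpha(q_0-p_0-4\epsilon)$. Put

$$a=\lfloor Ml(1-p_0-2\epsilon)\rfloor,\qquad b=a-[n-k]^+ .$$

Since $l/L\to\alpha$, for all large $M$ we have $n\le a$, and

$$\text{either}\quad b=a\quad\text{or}\quad b\ge Ml(1-q_0+2\epsilon). \tag{3}$$

The first alternative holds when $R\le R_K$, and the second when $R>R_K$.

*1) The code:* Write $W=(W_1,W_2)$, where $W_1$ has $\min\{n,k\}$ bits, and let $K_1$ be the same number of key bits. Alice draws $a-n$ fresh uniform bits $U$ and forms

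$$V=(U,\ W_1+K_1,\ W_2)\in\mathbb F_2^{\,a}.$$

The first $b$ bits, $V'=(U,W_1+K_1)$, are uniform and independent of $W$.

Let $G$ be a public $a\times Ml$ binary matrix, to be chosen below. Alice cuts $VG$ into $M$ blocks of $l$ bits. The molecule $X_i$ is the $\lceil\log M\rceil$-bit expansion of $i-1$ followed by the $i$th block.

For $S\subseteq[M]$, let $G_S$ consist of the $l|S|$ columns of $G$ that produce the blocks in $S$. Let $G_S'$ consist of the first $b$ rows of $G_S$. Define the events

$$E_1=\{\operatorname{rank}G_A<a\},\qquad E_2=\{\operatorname{rank}G'_B<\operatorname{rank}G_B\}.$$

*2) Reliability and secrecy:* From the indices, Bob learns $A$ and $VG_A$. Outside $E_1$, he can solve for $V$ and remove the pad. Hence

$$P_e\le\Pr(E_1). \tag{4}$$

Eve's observation is a function of $VG_B$ and $N'=(N_1',\dots,N_M')$, and $N'$ is independent of $(W,V)$. Fix a value of $N'$ outside $E_2$, so that $G_B'$ and $G_B$ have the same row space. Given $W$, the vector $V'G_B'$ is uniform on this space, and $VG_B$ differs from it by a fixed vector of the space. So $VG_B$ is uniform on the space whatever the value of $W$. Any other value of $N'$ reveals at most $n$ bits about $W$. Hence

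$$I(W;Z)\le I(W;VG_B\mid N')\le n\Pr(E_2). \tag{5}$$

*3) Choice of the matrix:* We need the following well-known fact.

**Lemma 1.** *A uniformly random $r\times c$ binary matrix has rank less than $\min\{r,c\}$ with probability at most $2^{-|r-c|}$.*

*Proof.* By transposing, we may assume that $r\le c$. Each of the $2^r-1$ nonempty sets of rows sums to zero with probability $2^{-c}$. Apply the union bound. ∎

Draw $G$ uniformly at random, independently of the channels. By Hoeffding's inequality, $|A|\ge M(1-p_0-\epsilon)$ except with probability at most $e^{-2\epsilon^2M}$. For each such $A$, the matrix $G_A$ has at least $a+\epsilon Ml$ columns, so Lemma 1 bounds the conditional probability of $E_1$ by $2^{-\epsilon Ml}$.

If $b=a$, then $E_2$ is empty. Otherwise, we use that $|B|\le M(1-q_0+\epsilon)$ except with probability at most $e^{-2\epsilon^2M}$. For each such $B$, the matrix $G_B'$ has at least $l|B|+\epsilon Ml$ rows, by (3). By Lemma 1 it has full column rank, which rules out $E_2$, except with probability at most $2^{-\epsilon Ml}$.

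These bounds hold on average over $G$, so some fixed $G$ satisfies

$$\Pr(E_1)+\Pr(E_2)\le 2e^{-2\epsilon^2M}+2\cdot2^{-\epsilon Ml}.$$

Since $n=O(M\log M)$, the bounds (4) and (5) give (1). Thus $R$ is achievable.

### B. Converse part

Fix any code. Let $\hat Y$ be the multiset $\{X_i:i\in A\}$, which contains each molecule sampled by Bob once for every position $i\in A$ that it occupies.

Given $(W,K,X,A)$, the variables $N_i$ for $i\in A$ are independent, with law $P$ conditioned to be positive. The conditional law of $Y$ therefore depends only on $\hat Y$, so $(W,K)-\hat Y-Y$ is a Markov chain. By Fano's inequality,

$$H(W\mid\hat Y,K)=H(W\mid \hat Y,Y,K)\le H(W\mid Y,K)\le1+nP_e. \tag{6}$$

*1) Coupling of the channels:* The quantities in (6) involve only Bob's channel, and $I(W;Z)$ involves only Eve's. We may therefore couple the two channels as we please.

Let $T_1,\dots,T_M$ be independent and uniform on $(0,1)$, and independent of $(W,K,X)$. Set

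$$N_i=\min\{j:T_i\le p_0+\dots+p_j\},\qquad N_i'=\min\{j:T_i\le q_0+\dots+q_j\}.$$

Each channel keeps its law, and $i\in A\setminus B$ exactly when $p_0<T_i\le q_0$. Thus

$$\mathbb E|A\setminus B|=M[q_0-p_0]^+. \tag{7}$$

*2) An upper bound on what Eve misses:*

**Lemma 2.** *Under this coupling,*

$$H(\hat Y\mid Z)\le Ml[q_0-p_0]^++5M\qquad\text{and}\qquad H(\hat Y)\le Ml(1-p_0)+5M .$$

*Proof.* Let $D$ be the *set* of strings that occur in $\hat Y$ but not in $Z$. Each of them equals $X_i$ for some $i\in A\setminus B$, so $|D|\le|A\setminus B|$.

By the binomial theorem, $\mu(d)=2^{-l|d|}\big/(1+2^{-l})^{2^L}$ is a probability mass function on the subsets $d$ of $\{0,1\}^L$. Moreover, $2^L\log(1+2^{-l})\le2^{L-l}\log e\le 2M\log e<3M$. Gibbs' inequality and (7) now give

$$H(D)\le l\,\mathbb E|D|+3M\le Ml[q_0-p_0]^++3M .$$

Given $(Z,D)$, we know a set that contains every string of $\hat Y$, namely the strings occurring in $Z$ or in $D$. All of these come from the pool, so there are $t\le M$ of them. Their multiplicities in $\hat Y$ are $t$ nonnegative integers with sum at most $M$. This leaves at most $\binom{M+t}{t}\le2^{2M}$ possibilities, so

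$$H(\hat Y\mid Z,D)\le2M .$$

The first bound follows from $H(\hat Y\mid Z)\le H(D)+H(\hat Y\mid Z,D)$. For the second, apply the first with $Q$ replaced by $(1,0,0,\dots)$. This makes $Z$ empty and leaves $\hat Y$ unchanged. ∎

*3) The upper bound on the rate:* By the chain rule and the independence of $W$ and $K$,

$$
\begin{aligned}
n-I(W;Z)&=H(W\mid Z)\le H(K)+H(\hat Y\mid Z)+H(W\mid\hat Y,K),\\
n&=H(W\mid K)\le H(\hat Y)+H(W\mid\hat Y,K).
\end{aligned}
$$

Substituting (6) and Lemma 2, we obtain

$$(1-P_e)\,n\le\min\bigl\{Ml[q_0-p_0]^++k+I(W;Z),\ Ml(1-p_0)\bigr\}+5M+1. \tag{8}$$

Divide by $ML$ and let $M\to\infty$ along a sequence of codes satisfying (1). This shows that $R$ is at most the right-hand side of (2), and completes the proof of both theorems. ∎

**Remark 1.** By (8), the converse needs only $I(W;Z)=o(ML)$ in place of strong secrecy. In the other direction, (4) and (5) hold for every distribution of a message that is independent of the key. So the index-based code of Section IV-A has error probability and leakage exponentially small in $M$, uniformly over such distributions.

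## V. Discussion

The proof shows why only $p_0$ and $q_0$ appear in (2). The rest of $P$ and $Q$ affects only how often a sampled molecule is read. Repeated reads can convey information only about multiplicities in the pool, and those multiplicities are worth $O(M)$ bits, against a total length of $ML$. When $q_0=1$, the same argument also proves the storage capacity formula $\alpha(1-p_0)$ of [2] for $\beta>1$.

Like [1], we have treated only noise-free reads. Lemma 2 uses the fact that every string Eve sees belongs to the pool, so it does not apply as it stands to reads with substitutions, insertions or deletions.
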